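# On approximating the optimal communication tree of a planar metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Konjevod, Ravi and Salman [Inform. Process. Lett. 80 (2001) 213–219] showed that the metric of a unit-length planar graph of diameter $D$ is approximated by a random tree with distortion $O(\log D)$, and that this distortion is optimal. Their theorem gives an $O(\log D)$-approximation for the communication tree problem, which asks for a spanning tree of a metric that minimizes a given weighted sum of distances. We give a randomized polynomial-time algorithm with expected ratio $O(\log D/\log\log D)$. It applies to every metric of aspect ratio at most $D$ that comes from a graph excluding a fixed minor, or that has fixed doubling dimension. Assuming the Unique Games Conjecture, we prove that this ratio is optimal up to a constant factor for every sufficiently large fixed $D$, even on unit-length series-parallel graphs.

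*Keywords:* Approximation algorithms; Hardness of approximation; Tree metrics; Planar graphs; Communication spanning trees

## 1. Introduction

### 1.1. Tree metrics and communication cost

Let $(V,d)$ be an $n$-point metric with a demand $c_{uv}\ge0$ for each pair of points. A *spanning tree of the metric* is a tree on $V$ whose edges have the lengths given by $d$. The *communication tree problem*, which goes back to Hu [9], asks for such a tree $T$ minimizing
$$\operatorname{cost}(T)=\sum_{uv}c_{uv}\,d_T(u,v).$$
It is the optimization problem dual to probabilistic approximation. By the minimax theorem, a distribution on these trees with distortion $\alpha$ exists exactly when every choice of demands admits a tree of cost at most $\alpha\sum c_{uv}d(u,v)$.

Wu et al. [24] gave an approximation scheme for uniform demands. For arbitrary demands, polylogarithmic ratios [21,24] followed the work of Alon et al. [2] and Bartal [3]. The ratio $O(\log n)$ follows from Fakcharoenphol, Rao and Talwar [5]; see also [4]. Hajiaghayi [8] recently obtained it with trees that are subgraphs of a given graph. The strongest published hardness result we know of is MAX SNP-hardness [23].

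Konjevod, Ravi and Salman [16] built trees from partitions of small weak diameter. Combined with the decomposition of Klein, Plotkin and Rao [14], this gives the ratio $O(\log D)$ for unit-length graphs of diameter $D$ that exclude a fixed minor. Their lower bound for the grid shows that no comparison with $\sum c_{uv}d(u,v)$ can give a better ratio. It leaves open what can be achieved against the best tree for the instance.

For ultrametrics, Munagala, Sankar and Taylor [19] approximate the best embedding of a given metric within a constant. That does not answer the question for trees, since ultrametrics lose a factor $\Omega(\log D)$ already on a path.

### 1.2. Our results

The *aspect ratio* of a metric is its largest distance divided by its smallest nonzero distance. Throughout, $D\ge16$.

**Theorem 1.1.** *Fix $s$. Consider metrics of aspect ratio at most $D$ that are induced by weighted graphs with no $K_{s,s}$ minor, or that have doubling dimension at most $s$. On these metrics, with arbitrary demands, the communication tree problem has a randomized polynomial-time algorithm with expected approximation ratio $O_s(\log D/\log\log D)$.*

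**Theorem 1.2.** *Assume the Unique Games Conjecture. There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $D$, it is NP-hard to approximate the communication tree problem within $c_0\log D/\log\log D$ on metrics of unit-length series-parallel ($K_4$-minor-free) graphs of diameter at most $D$.*

Thus, under the conjecture and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio for planar metrics is $\Theta(\log D/\log\log D)$. A proof of the conjecture has been announced in a recent preprint [20]. Given that result, Theorem 1.2 is unconditional.

The algorithm uses weak partitions only at the scales $N^i$, with $N$ about $(\log D)^{1/7}$. At each scale it refines the clusters and arranges them in a forest. A demand between adjacent clusters of the forest pays $O(N^i)$ instead of $O(N^{i+1})$. The demands discarded to make the forests acyclic cost only $N^{O(1)}$ times the optimum, summed over all scales. Sections 2 and 3 give the details.

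Section 4 constructs an instance in which every tree is expensive, although the terminals have distributions on the nodes of one tree that can be coupled cheaply in pairs. Section 5 turns this gap into hardness while only squaring the diameter, up to a constant. The instance uses recursive series-parallel graphs as in [7], and its analysis counts long edges scale by scale as in [2,16]. The square-root saving in the coupling is the phenomenon behind [13,22]. The reduction adapts the method of Manokaran et al. [17] for metric labeling.

As in [16], our trees span the metric and need not be subgraphs of the graph that induces it. We claim no explicit hardness factor in terms of $n$.

## 2. Communication trees via weak partitions

**Definition 2.1.** A weighted tree $T$ whose vertex set contains $V$ is *dominating* if $d_T\ge d$ on $V$. We write OPT for the least cost of a spanning tree of the metric, and $B(x,r)$ for the closed ball of radius $r$.

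Clearly $\sum c_{uv}d(u,v)\le\mathrm{OPT}$. We use two known results.

**Theorem 2.2** [6]. *A dominating tree $T$ can be converted in polynomial time into a spanning tree $T'$ of the metric with $d_{T'}\le8d_T$ on $V$.*

**Theorem 2.3** [15]. *Given an edge-weighted graph and a nonempty list of permitted labels at each vertex, one can find in polynomial time a permitted labeling in which the weight of edges with differently labeled ends is at most twice the minimum.*

We need partitions in which three clusters rarely come close together.

**Definition 2.4.** Let $\psi$ be a partition of $V$, viewed as a map from points to clusters, and let $Z\subseteq V$. A pair $uv$ is *regular* if $u,v\notin Z$, or if $u,v\in Z$ and $\psi(u)=\psi(v)$.

For $\kappa\ge5$, the metric is *$\kappa$-tame* if, whenever $0<\gamma\le\delta/\kappa$, one can sample in polynomial time a pair $(\psi,Z)$ such that

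1. every cluster has diameter at most $\delta$ in the metric $d$;
2. for $x\notin Z$, the ball $B(x,3\gamma)$ meets at most two clusters;
3. if $d(u,v)\le\gamma$, then
$$\Pr[\psi(u)\ne\psi(v)]\le\frac{\kappa\, d(u,v)}{\delta},\qquad \Pr[uv\text{ is not regular}]\le\frac{\kappa\gamma\, d(u,v)}{\delta^2}.$$

**Theorem 2.5.** *For a $\kappa$-tame metric of aspect ratio at most $D$, one can compute in randomized polynomial time a spanning tree of the metric of expected cost $O_\kappa(\log D/\log\log D)\cdot\mathrm{OPT}$.*

The proof takes the rest of this section.

### 2.1. Arranging clusters in a forest

A *walk* in a simple graph is a nonempty sequence of vertices in which consecutive entries are equal or adjacent. We write $P\simeq P'$ if the two walks are related by a sequence of replacements $aa\leftrightarrow a$ and $aba\leftrightarrow a$.

**Definition 2.6.** Let $(V,E)$ be a graph and $\psi$ a partition of $V$. Let $\Gamma_0$ be the complete graph on the clusters. A set $E^*\subseteq E$ is an *$L$-witness* if there are walks $P_v$ in $\Gamma_0$, each starting at $\psi(v)$ and having at most $L$ steps, such that
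$$P_u\simeq\psi(u)P_v\qquad\text{for all }uv\in E\setminus E^*.$$

**Lemma 2.7.** *Given $(V,E)$, edge weights $c$, a partition $\psi$ and an integer $L\ge1$, one can find in polynomial time a set $E'\subseteq E$, a forest $F$ and a surjection $g:V\to V(F)$ with the following properties.*

1. *If $g(u)=g(v)$, then $\psi(u)=\psi(v)$.*
2. *Let $uv\in E\setminus E'$. If $\psi(u)=\psi(v)$ then $g(u)=g(v)$, and otherwise $g(u)g(v)$ is an edge of $F$. All edges of $F$ arise in this way.*
3. *For every $L$-witness $E^*$, we have $c(E')=O(L^2)\,c(E^*)$.*

**Proof.** We use the classical fact that passing to a homology cover increases the girth. We construct covering graphs $\Gamma_a$ of $\Gamma_0$, maps $g_a:V\to V(\Gamma_a)$ that project to $\psi$, and decreasing sets $E^a\subseteq E$. The ends of each edge of $E^a$ will have equal or adjacent images under $g_a$. Start with $g_0=\psi$ and $E^0=E$.

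Orient the edges of $\Gamma_a$. For a walk $P$, let $[P]$ be the integer vector, indexed by these edges, that counts traversals with signs. Put $\chi_{uv}=[g_a(u)g_a(v)]$ for $uv\in E^a$. Find integer vectors $f(v)$ minimizing
$$\sum_{uv\in E^a}c_{uv}\,\|f(v)-f(u)-\chi_{uv}\|_1. \tag{1}$$
This problem separates over coordinates. At most $|E|$ coordinates occur in the vectors $\chi_{uv}$, and we set the others to zero. Each remaining coordinate gives a totally unimodular linear program.

Let $E^{a+1}$ consist of the edges with $f(v)-f(u)=\chi_{uv}$. The vertices of $\Gamma_{a+1}$ are the pairs $(x,z)$, where $x\in V(\Gamma_a)$ and $z$ is a finitely supported integer vector. Join $(x,z)$ to $(x',z+[xx'])$ for every edge $xx'$. Put $g_{a+1}(v)=(g_a(v),f(v))$. The invariant is preserved. The algorithm never stores the covers, since it only needs to know which points have equal images.

Let $E^*$ be an $L$-witness, and lift $P_v$ to a walk $P_v^a$ starting at $g_a(v)$. Equivalences lift to covers, so $P_u^a\simeq g_a(u)P_v^a$ for $uv\in E^a\setminus E^*$. The choice $f(v)=-[P_v^a]$ therefore makes the terms of these edges in (1) vanish. Every other norm is at most $2L+1$. A nonzero integer vector has norm at least 1, so each round discards weight at most $(2L+1)c(E^*)$.

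A cycle of $\Gamma_{a+1}$ projects to a closed non-backtracking walk $P$ with $[P]=0$. The edges used by $P$ contain a cycle, and each is used at least twice. Hence the girth at least doubles in every round. We stop after $t=\lceil\log_2 4L\rceil$ rounds, when the girth exceeds $4L+1$.

Let $\Gamma'$ be the finite subgraph of $\Gamma_t$ formed by the images of $V$ and $E^t$. Consider a component $A$ of $(V,E^t\setminus E^*)$. The walks $P_v^t$, $v\in A$, have a common last vertex. So $g_t(A)$ lies in a ball of radius $L$ in $\Gamma_t$, and this ball induces a tree. The set $g_t(A)$ is connected by edges of $\Gamma'$ inside that tree. Its diameter in $\Gamma'$ is therefore at most $2L$.

Permit as labels for $v$ the vertices within distance $2L$ of $g_t(v)$ in $\Gamma'$. By the previous paragraph, some permitted labeling of $(V,E^t)$ cuts only edges of $E^*$. Apply Theorem 2.3 and discard the edges that are cut. Their weight is at most $2c(E^*)$.

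Let $E'$ consist of all discarded edges. Let $g(v)$ be the pair formed by $g_t(v)$ and the label of $v$, and let $F$ be the image of $(V,E\setminus E')$. The part of $F$ with a given label is a subgraph of a ball of radius $2L$ in $\Gamma'$, so it is acyclic. Properties 1 and 2 follow from the invariant, and $c(E')\le(t(2L+1)+2)\,c(E^*)$. $\square$

### 2.2. Witnesses from an optimal tree

Scale the metric so that its smallest distance is 2. Put
$$N=\max\{\lceil\kappa\rceil,\lceil(\log D)^{1/7}\rceil\},\qquad \delta_i=N^i,\qquad L=21N^2.$$
Let $I$ be the least integer with $\delta_I\ge2D$. For $0\le i<I$, sample $(\psi_i,Z_i)$ with $\delta=\delta_i$ and $\gamma=\delta_{i-1}$. Let $\psi_I$ have the single cluster $V$. Define $E_i$ to be the set of pairs $uv$ such that

- $d(u,v)\le\delta_{i-1}$,
- $uv$ is regular for $(\psi_i,Z_i)$, and
- $\psi_{i+1}(u)=\psi_{i+1}(v)$.

**Lemma 2.8.** *For every outcome of the sampling there are $L$-witnesses $E_i^*$ for $(V,E_i)$ and $\psi_i$ such that*
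$$\sum_i\delta_{i+1}\,c(E_i^*)\le3N^2\,\mathrm{OPT}.$$

**Proof.** Root an optimal tree $T^*$. Our walks will climb towards the root. The difficulty is that a long path of $T^*$ may stay in a small region of the metric. We first show that such paths can be cut at a cost that is summable over the scales.

For a function $\lambda$ on the edges of $T^*$, let $\lambda[x,y]$ be its sum on the path from $x$ to $y$. Let $\lambda_0,\lambda_1,\lambda_2$ all be the edge lengths. Given $\lambda_i$, call a vertex $x$ *$i$-coiled* if it has an ancestor $x'$ such that $\lambda_i[x,x']\ge10\delta_{i+1}$ and all vertices of the path from $x$ to $x'$ lie in $B(x,4\delta_{i+1})$. Let $\nu_i$ equal $\lambda_i$ on the edges joining $i$-coiled vertices to their parents, and zero elsewhere. Put
$$\lambda_{i+3}=\lambda_i-\nu_i/2.$$
Telescoping in each residue class modulo 3 gives
$$\sum_i\nu_i[u,v]\le6\,d_{T^*}(u,v). \tag{2}$$

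We claim that, whenever $y$ is an ancestor of $x$,
$$d(x,y)\le\lambda_i[x,y]+\delta_{i-1}. \tag{3}$$
This is clear for $i\le2$. Assuming it for $i$, we prove $d(x,y)\le\lambda_{i+3}[x,y]+5\delta_{i+1}$ by induction on the number of edges between $x$ and $y$. This suffices because $N\ge5$.

Let $z$ be the first $i$-coiled vertex on the way from $x$ to $y$, or $z=y$ if there is none. The functions $\lambda_i$ and $\lambda_{i+3}$ agree between $x$ and $z$, so $d(x,z)\le\lambda_{i+3}[x,z]+\delta_{i-1}$. If $z=y$ we are done. Otherwise let $z'$ be an ancestor showing that $z$ is coiled. If $y$ lies between $z$ and $z'$, then $d(z,y)\le4\delta_{i+1}$, and again we are done. In the remaining case, $\lambda_{i+3}\ge\lambda_i/2$ gives
$$d(x,z')\le\lambda_{i+3}[x,z]+5\delta_{i+1}\le\lambda_{i+3}[x,z'],$$
and we apply the induction hypothesis to $z'$ and $y$. This proves (3).

Now fix $i$, and write $\gamma=\delta_{i-1}$ and $\Delta=\delta_{i+1}$. When depth is measured by $\nu_i$ or by $\lambda_i$, each edge occupies a half-open interval of depths. *Sever* an edge if its $\nu_i$-interval meets $\theta+10\Delta\mathbb Z$. By averaging, we can choose $\theta$ so that the pairs whose tree paths contain a severed edge have total demand at most
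$$\frac1{10\Delta}\sum_{uv}c_{uv}\,\nu_i[u,v].$$
Let $E_i^*$ consist of the pairs of $E_i$ whose path contains a severed edge or has $d_{T^*}(u,v)>\gamma$. By (2) and a geometric sum,
$$\sum_i\delta_{i+1}c(E_i^*)\le\mathrm{OPT}+2N^2\,\mathrm{OPT}.$$

It remains to define the walks. *Mark* a vertex if the $\lambda_i$-interval of its parent edge meets $\gamma\mathbb Z$. Choose a point $x_A$ in each cluster $A$ of $\psi_{i+1}$. From $v\in A$, climb towards the root as far as possible without using a severed edge or leaving $B(x_A,2\Delta)$. Let $z_v$ be the last vertex reached.

The vertices of the climb are within $4\Delta$ of each other. So each of them at $\lambda_i$-distance at least $10\Delta$ from $z_v$ is $i$-coiled. Also $\nu_i[v,z_v]<10\Delta$, as no edge of the climb is severed. Hence $\lambda_i[v,z_v]\le20\Delta$, and the climb has at most $20N^2$ marked vertices before $z_v$.

For $v\notin Z_i$, list $v$, then these marked vertices in order, and then $z_v$. Let $P_v$ be the image of this list under $\psi_i$. For $v\in Z_i$, let $P_v$ be the one-term walk $\psi_i(v)$. Every walk has at most $L$ steps.

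Let $uv\in E_i\setminus E_i^*$. If $u,v\in Z_i$, the required equivalence follows from regularity. Otherwise both points lie outside $Z_i$. Their tree path lies in $B(u,\gamma)$ and has no severed edge. Thus both climbs reach the least common ancestor $a$, and they coincide from there on.

Let $p$ be the first vertex of the common part that is marked or is its last vertex. Then $\lambda_i[a,p]<\gamma$, so $d(a,p)\le2\gamma$ by (3). The two lists agree from $p$ on, and their entries up to $p$ lie in $B(u,3\gamma)$. This ball meets at most two clusters. Two walks with the same ends that stay within the same two vertices are equivalent. Hence $P_u\simeq\psi_i(u)P_v$. $\square$

### 2.3. Building the tree

**Proof of Theorem 2.5.** Apply Lemma 2.7 to $(V,E_i)$ and $\psi_i$, obtaining $E_i'$, $F_i$ and $g_i$. Lemmas 2.7 and 2.8 give
$$\sum_i\delta_{i+1}c(E_i')=O(N^6)\,\mathrm{OPT}. \tag{4}$$
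Root each component of $F_i$. Choose a uniformly random residue modulo $N$, and delete the edges whose depth has that residue. The resulting *pieces* are rooted trees of depth less than $N$.

We build a tree $T$, starting with a single node that holds all of $V$. For $i=I-1,\dots,0$, do the following at every node $x$ that holds a nonempty set $A$.

1. Make a new copy of each piece of $F_i$ that meets $g_i(A)$, with edges of length $3\delta_i$.
2. Join the root of each copy to $x$ by an edge of length $\delta_{i+1}$.
3. Move each $v\in A$ to the copy of $g_i(v)$.

After level $i$, the set held by any node has diameter at most $\delta_i$. In particular, the points end at distinct nodes. Each level adds at most $n^2$ nodes.

To check domination, suppose that $u$ and $v$ part at level $i$. If they move to different pieces, then $d_T(u,v)\ge2\delta_{i+1}\ge d(u,v)$. Otherwise they move to nodes $h\ge1$ edges apart in one piece. Fibers of $g_i$ have diameter at most $\delta_i$, and fibers of adjacent nodes are at distance at most $\delta_{i-1}$. Hence
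$$d(u,v)\le(h+1)\delta_i+h\delta_{i-1}\le3h\delta_i\le d_T(u,v).$$

A point moves at most $4\delta_{i+1}$ at level $i$, and so at most $8\delta_{i+1}$ over levels $i,\dots,0$. Call a pair *lost at level $i$* if it is not in $E_i\setminus E_i'$, or if its image is a deleted edge of $F_i$. A pair that parts at level $i$ without being lost moves to adjacent nodes. Therefore
$$d_T(u,v)\le\sum_i 19\delta_i\,\mathbf 1[uv\in E_i,\ \psi_i(u)\ne\psi_i(v)]+\sum_i16\delta_{i+1}\,\mathbf 1[uv\text{ is lost at level }i].$$

Each term of the first sum has expectation $O(\kappa)\,d(u,v)$. In the second sum, the levels with $d(u,v)>\delta_{i-1}$ contribute $O(N^2)\,d(u,v)$ in total. At any other level, each of the following events has probability at most $\kappa\,d(u,v)/\delta_{i+1}$:

- the pair is not regular;
- it is separated by $\psi_{i+1}$;
- it lies in $E_i\setminus E_i'$ and its image is a deleted edge.

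The only other way to be lost is to lie in $E_i'$, and (4) accounts for this. Thus
$$\mathbf E[\operatorname{cost}(T)]=O(\kappa I+N^6)\,\mathrm{OPT}.$$
Here $I=O(\log D/\log\log D)$ and $N^6=O_\kappa((\log D)^{6/7})$. Theorem 2.2 completes the proof. $\square$

## 3. Tame partitions of minor-free graphs

**Definition 3.1.** For $\beta\ge1$, a metric *has $(\beta,m)$-covers* if, for each $\delta>0$, one can compute in polynomial time a family of sets of diameter at most $\delta$ such that every point lies in at most $m$ sets and every ball of radius $\delta/\beta$ lies in some set.

Metrics of weighted graphs with no $K_{s,s}$ minor have such covers, with $\beta$ and $m$ depending only on $s$. This is proved by Abraham et al. [1], building on [14]. In doubling dimension $s$, the balls of radius $\delta/2$ around a $\delta/4$-net give $\beta=4$ and $m=2^{O(s)}$.

**Theorem 3.2.** *A metric that has $(\beta,m)$-covers is $O(\beta^2m^3)$-tame.*

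**Proof.** Let $\gamma\le\delta/(32\beta)$. Take the cover for $\delta$, adding empty sets if it has fewer than three members. For each member $C$, choose $\theta_C$ independently and uniformly from $[1,2]$. Define the *score* of $C$ at $x$ by
$$\sigma_C(x)=\theta_C\,\rho_C(x),\qquad \rho_C(x)=\min\{\delta,\ d(x,V\setminus C)\}.$$
Let $\sigma_1(x)\ge\sigma_2(x)\ge\sigma_3(x)$ be the three largest scores. All these functions are 2-Lipschitz, and $\sigma_1\ge\delta/\beta$.

Assign $x$ to a member $\psi(x)$ of largest score. That member contains $x$, which gives the diameter bound. Put
$$Z=\{x:\sigma_1(x)-\sigma_3(x)\le12\gamma\}.$$
If $d(x,y)\le3\gamma$, then $\sigma_{\psi(y)}(x)\ge\sigma_1(x)-12\gamma$. For $x\notin Z$, at most two members satisfy this inequality.

Now let $r=d(u,v)\le\gamma$, and evaluate all scores at $u$. If $\psi(u)\ne\psi(v)$, then $\sigma_1-\sigma_2\le4r$. If $uv$ is not regular, then one of the following holds:

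- $|\sigma_1-\sigma_3-12\gamma|\le4r$ and $\sigma_1-\sigma_2\le16\gamma$;
- $\sigma_1-\sigma_2\le4r$ and $\sigma_1-\sigma_3\le12\gamma$.

Every score involved in these events is at least $\delta/\beta-16\gamma\ge\delta/(2\beta)$. It therefore belongs to one of the at most $m$ members with $\rho_C(u)\ge\delta/(4\beta)$. The scores of these members are independent and have densities at most $4\beta/\delta$.

Take a union bound over ordered pairs or triples of them, conditioning on the first score. The separation probability is $O(m^2\beta r/\delta)$. The probability that $uv$ is not regular is $O(m^3\beta^2r\gamma/\delta^2)$. $\square$

In Section 2 we have $r\ge2$ and $\delta\le2D$, so $O(\log D)$ random bits for each $\theta_C$ give the same estimates. Theorem 1.1 now follows from Theorems 2.5 and 3.2.

## 4. Lower bounds

The notation of Sections 4 and 5 is independent of that of Sections 2 and 3. Let $k\ge2$ be a power of two, and put
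$$\ell=2\log_2k,\quad S=64^\ell=k^{12},\quad Q=2\cdot16^\ell=2k^8,\quad n_j=(2S)^j,\quad H=n_{k+1}.$$
Note that $\log H=\Theta(k\log k)$. For $1\le j\le k$, a *slot of level $j$* is an interval $(a,a+n_j]\subseteq(0,H]$ with $a$ a multiple of $n_j$.

**Definition 4.1.** The graph $X$ has as vertices the tuples $(t,x_1,\dots,x_k)$ with $t\in\{0,\dots,H\}$ and $x_j=\pm\operatorname{dist}(t,n_j\mathbb Z)$. We call $t$ the *time*. Two vertices are adjacent if they differ by exactly one in every coordinate.

Every coordinate is 1-Lipschitz on $X$, and $\operatorname{diam}X\le2H$. Giving a sign to every slot determines a path from the origin to time $H$.

The graph is series-parallel. Indeed, fix the signs at levels above $j$. The part of $X$ over a slot of level $j$ then consists of two parallel branches, one for each sign of $x_j$. Each branch is a series of $2S$ parts of level $j-1$, and a part of level 0 is an edge. The whole graph is a series of $2S$ parts of level $k$.

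Let $\operatorname{sg}:\mathbb Z_Q\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,Q/2-1\}$.

**Definition 4.2.** A *strand* $y$ assigns a value $y_I\in\mathbb Z_Q$ to every slot $I$. The *terminal* $(t,y)$ consists of a time $t$ and the restriction of $y$ to the slots whose left end is less than $t$. Its *position* $\pi(t,y)$ is the vertex at time $t$ on the path with signs $\operatorname{sg}(y_I)$. Let $Y$ be the set of terminals.

Thus two strands share their terminals until the start of the first slot in which they differ. We place two kinds of demands on $Y$. In both, $y$ is a uniformly random strand.

- *Forward demands.* Spread total weight 1 according to the law of the pair $(t,y),(t+1,y)$, where $t$ is uniform in $\{0,\dots,H-1\}$.
- *Lateral demands of level $j$, for $1\le j\le k$.* Choose $a$ uniformly among the multiples of $n_j$ in $[0,H/2)$. Obtain $y'$ from $y$ by adding independent uniform signs on the $S$ slots of level $j$ in the *window* $(a,a+Sn_j]$. Spread total weight $1/(Sn_j)$ according to the law of the pair $(a+Sn_j,y),(a+Sn_j,y')$.

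We regard each outcome as a separate demand $e$, with ends $u_e,v_e$ and weight $c_e$. Then $\sum_ec_e\le2$.

### 4.1. Cheap pairwise couplings

Let $U$ be the unit-length tree whose nodes are the time-increasing paths of $X$ from the origin, each path being joined to its one-edge extensions. Its diameter is at most $2H$. The map sending a path to its last vertex does not increase distances.

**Lemma 4.3.** *There are a finite set $\Omega$, maps $\lambda_v:\Omega\to V(U)$ for $v\in Y$, and a permutation $\sigma_e$ of $\Omega$ for each demand $e$, such that every path $\lambda_v(\omega)$ ends at $\pi(v)$ and, for uniform $\omega$,*
$$\sum_ec_e\,\mathbf E\,d_U\big(\lambda_{u_e}(\omega),\lambda_{v_e}(\sigma_e\omega)\big)\le5.$$

**Proof.** An element of $\Omega$ consists of $m=2k^{14}$ coin tosses for each slot. Let $\xi_I$ be the number of heads for slot $I$, minus $m/2$. Define $\lambda_{(t,y)}(\omega)$ to be the path up to time $t$ that uses

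- the sign $\operatorname{sg}(y_I+\xi_I)$ on slots that end by time $t$, and
- the sign $\operatorname{sg}(y_I)$ on slots with $t$ in their interior.

This path ends at $\pi(t,y)$.

For forward demands, let $\sigma_e$ be the identity. The two paths are adjacent in $U$ unless a slot ends at time $t+1$ and changes its sign. If the highest such slot has level $j$, their distance is at most $2n_j$. A slot of level $j$ ends at $t+1$ with probability $1/n_j$. Averaged over $y$, its sign changes with probability at most $2\mathbf E|\xi_I|/Q\le1/k$. So forward demands contribute at most $1+k\cdot2/k=3$.

For lateral demands, let $p_m$ be the mass function of $\mathrm{Bin}(m,1/2)$. Then
$$\sum_x\Big(\sqrt{p_m(x)}-\sqrt{p_m(x-1)}\Big)^2\le\sum_x\frac{(p_m(x)-p_m(x-1))^2}{p_m(x)+p_m(x-1)}=2\sum_xp_{m+1}(x)\frac{(m+1-2x)^2}{(m+1)^2}=\frac2{m+1}.$$
The squared Hellinger distance on the left is subadditive over products, and its square root bounds total variation. Hence, on the $S$ perturbed slots, the laws of $y+\xi$ and $y'+\xi$ have total variation distance at most $\sqrt{2S/(m+1)}\le1/k$.

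Both laws come from the same finite uniform space. By matching preimages, we obtain a permutation $\sigma_e$ that changes only the coins of these slots and makes the two vectors equal with probability at least $1-1/k$. In that case the two paths coincide. Otherwise they still agree until the window begins, so their distance is at most $2Sn_j$. Each level therefore contributes at most $2/k$. $\square$

### 4.2. Every tree is expensive

**Theorem 4.4.** *Let $\phi$ map $Y$ into a finite weighted tree $T$, with $d_T(\phi(u),\phi(v))\ge d_X(\pi(u),\pi(v))$ for all $u,v$. Then*
$$\sum_ec_e\min\{d_T(\phi(u_e),\phi(v_e)),H\}\ge k/1024.$$

Regard the edges of $T$ as segments. Time is a well-defined 1-Lipschitz function on $\phi(Y)$. Extend it to a 1-Lipschitz function $h$ on $T$. A *step* of a strand $y$ is the path in $T$ from $\phi(t,y)$ to $\phi(t+1,y)$.

Fix a level $j$. For $0\le i\le\ell$, a *block of rank $i$* is an interval $J=(a,a+64^in_j]\subseteq(0,H]$ with $a$ a multiple of $n_j$. Let $\tau_J$ be its midpoint. Let $C_J(y)$ be the component of $\{h>\tau_J\}$ that contains the image of the terminal of $y$ at the end of $J$. Put
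$$\eta_i=16^{\ell-i},\qquad M_0=n_j/2,\qquad M_i=64^{i-1}n_j\quad(i\ge1).$$

Let $y$ be uniform. Let $\mathcal F_a$ record its values on all slots of levels other than $j$, and on the slots of level $j$ that end by time $a$. Let $g$ have independent uniform signs on the slots of level $j$ in $J$, and be zero elsewhere. Define
$$s_J=\Pr[\,C_J(y)\ne C_J(y+\eta_ig)\mid\mathcal F_a\,],\qquad \bar s_J=\min\{s_J,1/2\},$$
$$\varepsilon_J=\Pr[\,y\text{ has a step of length at least }M_i\text{ in }J\mid\mathcal F_a\,].$$

The next lemma says that a block 64 times longer detects a perturbation 16 times smaller. This beats the factor $\sqrt{64}=8$ that governs the coupling in Lemma 4.3.

**Lemma 4.5.** *If $J$ has rank 0, then $\bar s_J\ge1/2-2\varepsilon_J$. If $J$ has rank $i\ge1$, and $J_1,\dots,J_{32}$ are the consecutive blocks of rank $i-1$ that make up its first half, then*
$$\bar s_J\ge\frac1{32}\sum_{r=1}^{32}\mathbf E[\bar s_{J_r}\mid\mathcal F_a]-2\varepsilon_J.$$

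**Proof.** Condition on $\mathcal F_a$, and put $y'=y+\eta_ig$. The strands $y$ and $y'$ have the same conditional law. So, with probability at least $1-2\varepsilon_J$, all their steps in $J$ are shorter than $M_i$. Call this event $\mathcal G$.

Suppose $i=0$. As $\eta_0=Q/2$, the two strands have opposite signs on the slot $J$. At time $a$ they are at the same point $o$ of $T$. Suppose that $\mathcal G$ holds and that $C_J(y)=C_J(y')=C$. Let $z$ be the point of the closure of $C$ nearest to $o$. Then $h(z)=\tau_J$, and every path from $o$ to $C$ passes through $z$.

Each strand thus has a terminal whose image is at distance less than $n_j/4$ from $z$. The times of these terminals differ from $\tau_J$ by less than $n_j/4$. Their coordinates $x_j$ therefore have opposite signs and absolute values greater than $n_j/4$. So their distance exceeds $n_j/2$ in $X$ and is less than $n_j/2$ in $T$, a contradiction. Hence $s_J\ge1-2\varepsilon_J$.

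Now let $i\ge1$. Let $\mathcal A_r$ be the event $C_{J_r}(y)\ne C_{J_r}(y')$, and let $\mathcal A$ be the union of these 32 events. Suppose that $\mathcal A_r$ and $\mathcal G$ hold. From the end of $J_r$ on, all times are at least $\tau_{J_r}+M_i/2$, so the remaining steps in $J$ stay inside $\{h>\tau_{J_r}\}$. At the end of $J$ the strands are therefore still in different components of this set. Since $\tau_J>\tau_{J_r}$, we get $C_J(y)\ne C_J(y')$. Thus
$$s_J\ge\Pr[\mathcal A]-2\varepsilon_J. \tag{5}$$

Reveal $y$ and $g$ on the slots of level $j$ before $J_r$. This determines $\mathcal A_1,\dots,\mathcal A_{r-1}$ and $s_{J_r}$. Let $w$ and $\tilde g$ be the restrictions of $y$ and $g$ to the slots of level $j$ in $J_r$. For functions $f,f'$ determined by what has been revealed,
$$C_{J_r}(y)=f(w),\qquad C_{J_r}(y')=f'(w+\eta_i\tilde g).$$
Consider the sequence
$$f(w),\ f'(w+\eta_i\tilde g),\ f(w+2\eta_i\tilde g),\ \dots,\ f(w+16\eta_i\tilde g).$$
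The law of $w$ is translation invariant and that of $\tilde g$ is symmetric. So each of the 16 consecutive pairs differs with the conditional probability of $\mathcal A_r$. The first and last terms differ with probability $s_{J_r}$. Hence the conditional probability of $\mathcal A_r$ is at least $s_{J_r}/16$.

Put $W=\frac1{32}\sum_r\bar s_{J_r}$, so that $W\le1/2$. Splitting $\mathcal A$ according to the first event that occurs gives
$$\Pr[\mathcal A]\ge\sum_r\mathbf E\Big[\frac{\bar s_{J_r}}{16}\,\mathbf 1[\text{none of }\mathcal A_1,\dots,\mathcal A_{r-1}]\Big]\ge2\,\mathbf E[W\mathbf 1_{\mathcal A^c}].$$
Also $\mathbf E[W\mathbf 1_{\mathcal A}]\le\Pr[\mathcal A]/2$. Adding the two bounds, $\mathbf EW\le\Pr[\mathcal A]$. Together with (5) and $\mathbf EW\le1/2$, this proves the lemma. $\square$

**Proof of Theorem 4.4.** Let $A$ and $B$ be the contributions of the forward and lateral demands. Let $p(M)$ be the probability that a uniformly random step of a uniformly random strand has length at least $M$.

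Fix $j$, and let $J^\ell$ be the random window of level $j$. Given $J^i$, choose $J^{i-1}$ uniformly among the 32 blocks in its first half. The left end of $J^i$ takes any given value with probability at most $2n_j/H$. So a given unit interval lies in $J^i$ with probability at most $2|J^i|/H$. A union bound over the steps gives
$$\mathbf E\,\varepsilon_{J^i}\le2|J^i|\,p(M_i)\le128M_i\,p(M_i).$$
Iterating Lemma 4.5, we obtain
$$\mathbf E\,s_{J^\ell}\ge\frac12-256\sum_{i=0}^{\ell}M_i\,p(M_i). \tag{6}$$

Since $\eta_\ell=1$, the perturbation in $s_{J^\ell}$ is that of the lateral demands. If the two components differ, the tree path between the terminals reaches a point with $h\le\tau_{J^\ell}$. Its length is then at least $Sn_j$, and $Sn_j\le H$. So level $j$ contributes at least $\mathbf E\,s_{J^\ell}$ to $B$.

Over all $j$ and $i$, the thresholds $M_i$ are distinct powers of two, none exceeding $H$. The sum of all the terms $M_i\,p(M_i)$ is therefore at most $2A$. Summing (6) over $j$ gives $B\ge k/2-512A$. Hence $A+B\ge k/1024$. $\square$

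## 5. Obtaining hardness for unit-length graphs

A *unique game* is a bipartite graph with sides $\mathsf A$ and $\mathsf B$, together with a permutation $\rho_{ab}$ of $\{1,\dots,R\}$ for each edge $ab$. A labeling $\iota$ *satisfies* $ab$ if $\iota(b)=\rho_{ab}(\iota(a))$. The *value* is the largest fraction of edges that can be satisfied.

The Unique Games Conjecture [10] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

Throughout, $b\in\mathsf B$ is chosen with probability proportional to its degree. For $x\in\Omega^R$, let $\langle b,x\rangle$ denote the random pair $(a,x\circ\rho_{ab})$, where $ab$ is a uniform edge at $b$. The edge is chosen afresh at each occurrence of this notation. Let $x$ and $x''$ be independent and uniform in $\Omega^R$. Obtain $x'$ from $x$ by resampling each coordinate independently with probability $2/H^2$.

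The following lemma is a form of the soundness analysis of Khot et al. [11].

**Lemma 5.1.** *There is an $\eta>0$, depending only on $H$ and $|\Omega|$, such that if the game has value at most $\eta$, then every $F:\mathsf A\times\Omega^R\to\{0,1\}$ satisfies*
$$\Pr[F\langle b,x\rangle\ne F\langle b,x''\rangle]\le H\Pr[F\langle b,x\rangle\ne F\langle b,x'\rangle]+1/H.$$

**Proof.** Put $G_b(x)=\mathbf E\,F\langle b,x\rangle$, averaging over the edge, and let $\mu$ be the mean of $G_b$. Given $b$, the probability on the left is $2\mu(1-\mu)$. The probability on the right is $2(\mu-\operatorname{Stab}_{1-2/H^2}G_b)$, where Stab denotes noise stability. This is at least $2(\mu-\operatorname{Stab}_\varrho G_b)$ for $\varrho=\cos(\pi/(2H))$, because $\varrho\ge1-2/H^2$.

Let $\Gamma_\varrho(\mu)$ be the probability that two $\varrho$-correlated standard Gaussians both lie in a given half-line of measure $\mu$. We use the Majority Is Stablest theorem for $[0,1]$-valued functions on finite product spaces [18]. It gives $q$ and $\tau>0$, independent of $R$, such that
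$$\operatorname{Stab}_\varrho G_b\le\Gamma_\varrho(\mu)+\frac1{4H^2}$$
whenever all influences of $G_b$ of degree at most $q$ are at most $\tau$.

As in [12], rotate one Gaussian into an independent one in $H$ equal steps. A union bound gives $\mu(1-\mu)\le H(\mu-\Gamma_\varrho(\mu))$. So for every $b$ with small influences, the desired inequality holds with error $1/(2H)$.

Suppose that the remaining $b$ have total probability greater than $1/(2H)$. Label each of them by a coordinate of low-degree influence greater than $\tau$. By convexity, for at least a $\tau/2$ fraction of the edges $ab$ at $b$, the corresponding coordinate of $F(a,\cdot)$ has low-degree influence at least $\tau/2$. Each $a$ has at most $2q/\tau$ such coordinates; label it by a random one. In expectation this satisfies at least a $\tau^2/(8qH)$ fraction of the edges. That is impossible if $\eta$ is smaller than this number. $\square$

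**Proof of Theorem 1.2.** Let $k$ be the largest power of two with $3H^2\le D$. Then $k=\Theta(\log D/\log\log D)$. Choose $\eta\le1/H^2$ as in Lemma 5.1.

Given a unique game, form a graph $G$ as follows. Replace each edge of $X$ by a path of $H$ unit edges. For each $v\in Y$ and each $z\in\mathsf A\times\Omega^R$, attach a new leaf $(v,z)$ to $\pi(v)$ by a unit edge. The graph $G$ is series-parallel and has diameter at most $2H^2+2\le D$.

For every demand $e$ of Section 4, create the following demands.

- *Main demands.* Spread weight $c_e$ according to the law of the pair $(u_e,\langle b,x\rangle)$, $(v_e,\langle b,\sigma_ex\rangle)$. Here $\sigma_e$ acts on every coordinate.
- *Test demands.* For each end $v$ of $e$, spread weight $Hc_e$ according to the law of the pair $(v,\langle b,x\rangle)$, $(v,\langle b,x'\rangle)$.

Pairs with equal ends cost nothing and may be omitted. For fixed $D$, the construction takes polynomial time.

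*Completeness.* Let $\iota$ satisfy at least a $1-\eta$ fraction of the edges. Take the tree $U$ with edges of length $H$. Attach the leaf $(v,(a,x))$ to $\lambda_v(x_{\iota(a)})$ by a unit edge. Attach the other vertices of $G$, which carry no demand, to the root by edges of length $D$. This tree dominates the metric of $G$, because $\lambda_v(\omega)$ always ends at $\pi(v)$.

When the edge chosen in $\langle b,x\rangle$ is satisfied, the leaf $(v,\langle b,x\rangle)$ is attached to $\lambda_v(x_{\iota(b)})$. Both edges of a sampled pair are satisfied with probability at least $1-2\eta$. By Lemma 4.3, the main demands cost at most
$$4+5H+2\cdot2\eta\cdot2H^2=O(H).$$
The test demands have total weight at most $4H$, and cost at most
$$4H\Big(2+\big(2/H^2+2\eta\big)\cdot2H^2\Big)\le40H.$$
By Theorem 2.2, $\mathrm{OPT}=O(H)$.

*Soundness.* Suppose that the value is at most $\eta$. Let $T$ be any dominating tree, and put $\bar d=\min\{d_T,H^2\}$. Place a Poisson process of rate $1/H^2$ on $T$. Color each vertex by the parity of the number of Poisson points on its path to a fixed root. Two vertices get different colors with probability $(1-e^{-2d_T/H^2})/2$. This lies between $\bar d/(3H^2)$ and $d_T/H^2$.

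For each $v\in Y$, apply Lemma 5.1 to the colors of the leaves $(v,\cdot)$, and average over the process. This gives
$$\mathbf E\,\bar d\big((v,\langle b,x\rangle),(v,\langle b,x''\rangle)\big)\le3H\,\mathbf E\,d_T\big((v,\langle b,x\rangle),(v,\langle b,x'\rangle)\big)+3H. \tag{7}$$

Choose $b$, and then, independently for each $v\in Y$, choose a leaf $\phi(v)=(v,\langle b,x_v\rangle)$ with $x_v$ uniform. After the lengths of $T$ are divided by $H$, every such $\phi$ satisfies the hypothesis of Theorem 4.4. Therefore
$$\sum_ec_e\,\mathbf E\,\bar d(\phi(u_e),\phi(v_e))\ge Hk/1024.$$

Given $b$, sample a main pair for $e$ independently of $\phi$. Its two ends have the same conditional laws as $\phi(u_e)$ and $\phi(v_e)$. Apply the triangle inequality for $\bar d$ through this pair, and bound the two outer terms by (7). Summing over $e$ yields
$$Hk/1024\le3\operatorname{cost}(T)+12H.$$
For large $k$, it follows that $\mathrm{OPT}=\Omega(Hk)$.

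The optima in the two cases differ by a factor $\Omega(k)=\Omega(\log D/\log\log D)$, with absolute constants. $\square$
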